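\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}

\begin{document}
\title{Sharp iteration complexity of accelerated rearrangement methods\\ for two-phase composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many iterations the accelerated rearrangement method of Kao, Mohammadi and Osting needs for the extremal Poisson problem when the volume fraction $\delta$ is small and the contrast is of order $1/\delta$. The results hold on smooth bounded domains in every dimension $d\ge2$. From a concentrated initial set, the classical method needs of order $\delta^{-1}$ iterations. Nesterov's weights, with or without restarts, need of order $\delta^{-(d+1)/(2d)}$, which is more than the $\delta^{-1/2}$ suggested by linearization. We compute the leading constant and show that no weights in $[0,1]$ improve it. We then give a periodic schedule, with weights larger than one, that reaches any fixed accuracy in $O(\delta^{-1/d})$ iterations, together with a matching lower bound. Finally, for arbitrary data, we show that $1/2$ is the largest constant weight that rules out cycling, and that Nesterov's weights can cycle.
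\end{abstract}

\maketitle

\section{Introduction}
In a two-phase design problem, prescribed amounts of two materials are placed in a domain so as to optimize an energy or an eigenvalue; the composite membrane \cite{CGIKO} is a standard example. A common solver is the rearrangement method (RM), also called the thresholding scheme. It solves the state equation, moves the stronger phase to a superlevel set of the solution, and repeats.

Kao, Mohammadi and Osting \cite{KMO1} proved that RM converges linearly for the Poisson problem on an interval. Chambolle, Mazari-Fouquer and Privat \cite{CMP} proved convergence in higher dimensions for volume fractions close to one. Ferreri and Mazari-Fouquer \cite{FM} proved convergence near local optimizers on the two-dimensional torus. Momentum was introduced in \cite{KMO2}, where an accelerated method (ARM) and a restarted version (RARM) are seen to outperform RM in two- and three-dimensional experiments. The analysis in \cite{KMO2} gives stationarity for RARM when restarts occur infinitely often, and a linearized rate for a modified scheme in one dimension. Rates in higher dimensions are left open. This paper determines the speedup in a regime where RM is slow, and shows how to obtain a larger one.

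\subsection*{Formulation of the problem and the methods.}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, let $0<f_-<f_+$, and let $V=\delta|\Omega|$ with $0<\delta<1$. For $D\subset\Omega$ put $f_D=f_-+(f_+-f_-)\chi_D$, and let $u_D\in H^1_0(\Omega)$ solve $-\Delta u_D=f_D$. The extremal Poisson problem is
\begin{equation}\label{e:P}
\max_{|D|=V}\ J(D),\qquad J(D)=\frac12\int_\Omega f_Du_D .
\end{equation}
Write $u_k=u_{D_k}$ and $D_{-1}=D_0$. ARM with weights $\theta_k\ge0$ is
\begin{equation}\label{e:ARM}
D_{k+1}\in\arg\max_{|D|=V}\int_Dg_k,\qquad g_k=u_k+\theta_k(u_k-u_{k-1}).
\end{equation}
RM is the case $\theta_k=0$, and its fixed points are called \emph{stationary}. Nesterov's weights are $\theta_k=k/(k+3)$. RARM uses these weights, but when a step fails to increase $J$, it takes an RM step instead and resets the counter in $\theta_k$.

On an interval, the contraction factor of RM is $L=(1-f_-/f_+)(1-\delta)$ \cite{KMO1}. So acceleration matters most when the volume is small and the contrast is high. In Sections \ref{s:prop} and \ref{s:comp} we fix $\beta>0$ and let $\eps\to0$ with
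\begin{equation}\label{e:regime}
V=\omega_d\eps^d,\qquad f_-=\beta,\qquad f_+=\beta+1/V,
\end{equation}
where $\omega_d$ is the volume of the unit ball $B$. Multiplying $f_\pm$ by a common factor does not change the iterates. In this regime $1-L$ is of order $\delta$. The factor $1-\sqrt{1-L}$, obtained in \cite{KMO2} with a constant weight $\theta^*=1-O(\sqrt\delta)$, then suggests that $\delta^{-1/2}$ iterations should suffice.

Let $\Gamma(x-y)-H(x,y)$ be the Green function of $\Omega$, where $\Gamma$ is the fundamental solution of $-\Delta$. Let $w\in H_0^1(\Omega)$ solve $-\Delta w=1$, and set
\[
W(x)=\beta w(x)-\tfrac12H(x,x),\qquad \gamma=\frac{2d\,\omega_{d-1}}{(d+1)\,\omega_d}.
\]
The function $W$ is smooth and tends to $-\infty$ at $\partial\Omega$. By the mean value property, $J(B_\eps(x))=C_\eps+W(x)$ with $C_\eps$ independent of $x$.

\subsection*{Summary of results and outline.}
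We start from any set of diameter $O(\eps)$ near a noncritical point of $W$. A negligible number of RM steps turns it into a nearly round droplet. In Section \ref{s:prop} we show that the displacements $\Delta_k$ of its center under \eqref{e:ARM} obey, to leading order,
\[
\Delta_{k+1}=\theta_k\Delta_k-\frac{\theta_k(1+\theta_k)}2\,\frac\gamma\eps\,|\Delta_k|\Delta_k+dV\,\nabla W(x_k).
\]
The middle term is a quadratic drag, which linearization does not detect. It is caused by the jump of $\nabla^2u_k$ across the interface. In Section \ref{s:comp} we deduce the number of iterations needed to travel a fixed distance:
\begin{center}
\begin{tabular}{lll}
range of the weights & least number of iterations & attained by\\ \hline
$[0,\theta]$, $\theta<1$ & $\asymp\delta^{-1}$ & the constant weight $\theta$\\
$[0,1]$ & $\asymp\delta^{-(d+1)/(2d)}$ & Nesterov's weights, RARM, $\theta^*$\\
$[0,1+\alpha]$, $\alpha>0$ small & $\asymp\delta^{-1/d}$ & the periodic schedule \eqref{e:sched}
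\end{tabular}
\end{center}
The lower bounds allow adaptive weights. Theorem \ref{t:one} gives the first two rows with exact constants. Theorem \ref{t:fast} gives the third. It also shows that the periodic schedule converges, reaching relative accuracy $\mathrm{tol}$ after
\[
O\big(\delta^{-1/d}+\log(1/\delta)\log(1/\mathrm{tol})\big)
\]
iterations. For $d=3$, the three exponents are $1$, $2/3$ and $1/3$.

In Section \ref{s:half} we drop \eqref{e:regime}. Theorem \ref{t:half} shows that weights at most $1/2$ always lead to stationary sets, while each constant weight in $(1/2,1]$, and Nesterov's weights, fail to converge on some smooth planar domain. Section \ref{s:disc} lists open questions.

Several ingredients have precedents. Concentration of maximizers at extrema of $H(x,x)$ goes back to Turkington \cite{Tu}. Splitting a droplet into a slow center and a fast shape is familiar from \cite{AF}. The limit motion that we find for Nesterov's weights is a rescaled gradient flow in the sense of \cite{WWJ}, rather than the second-order equation of \cite{SBC}. Periodic schedules that exploit a spectral gap appear in \cite{GK,GSDTP}.

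\section{Properties of the method for small volumes}\label{s:prop}
Fix $\bar x\in\Omega$ with $\nabla W(\bar x)\ne0$, and let $\cK=\{W\ge W(\bar x)-1\}$, a compact set. Constants may depend on $\Omega$, $\beta$ and $\bar x$, and $\eps$ is always small. Put
\[
s=dV/\eps=d\omega_d\eps^{d-1}.
\]
Let $\Sp=\partial B$, and let $\mathcal X$ be the space of $h\in C(\Sp)$ with $\int h=0$ and $\int h\sigma\,d\sigma=0$, with the supremum norm. With $r(t)=(1+d\,t)^{1/d}$, a \emph{droplet} is a set
\[
D(x,h)=x+\eps E_h,\qquad E_h=\{\lambda\sigma:\sigma\in\Sp,\ 0\le\lambda<r(h(\sigma))\},
\]
where $h\in\mathcal X$ is small. Its volume is $V$. We identify $\zeta=(v,h)\in\mathbb R^d\times\mathcal X$ with the mean-zero function $v\cdot\sigma+h$, and write $Y_\zeta(\sigma)=v+r(h(\sigma))\sigma$. The operator $\Pi$ subtracts the mean over $\Sp$.

The potential $U=\Gamma*\chi_B$ is $C^{1,1}$ and strictly radially decreasing, and
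\begin{equation}\label{e:U}
d\,(U(y)-U|_\Sp)=\tfrac12(1-|y|^2)+\tfrac d2(|y|-1)_+^2+O\big((|y|-1)_+^3\big).
\end{equation}
The operator $Ah(\sigma)=d\int_\Sp\Gamma(\sigma-\sigma')h(\sigma')\,d\sigma'$ multiplies spherical harmonics of degree $l\ge1$ by $d/(2l+d-2)$. On $\mathcal X$ it is compact, with eigenvalues in $(0,\frac d{d+2}]$.

\subsection{One step of the method}
Given sets $D,D^-$, a point $x\in\cK$ and $\theta\in[0,2]$, put
\[
g=(1+\theta)u_D-\theta u_{D^-},\qquad \hat g(y)=\eps^{-2}V\big(g(x+\eps y)-g(x)\big)+U(0).
\]

\begin{lem}\label{l:capture}
Let $D=x+\eps E$ and $D^-=x+\eps E^-$ be subsets of $\Omega$ of volume $V$ with $|E\triangle B|+|E^-\triangle B|\le\eta$. Assume that $\theta=0$ or $E^-\subset2B$. If $\eta+\eps$ is small, then the equation
\begin{equation}\label{e:level}
\Pi[\hat g\circ Y_\zeta]=0
\end{equation}
has exactly one solution $\zeta^+=(v^+,h^+)$ in a fixed neighborhood of $0$, and $\zeta^+\to0$ as $\eta+\eps\to0$. Thresholding $g$ gives the set $D(x+\eps v^+,h^+)$, uniquely up to null sets.
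\end{lem}

\begin{proof}
We have $\hat g=U+\phi_1+\phi_2$, where
\begin{align*}
\phi_1&=\Gamma*m-(\Gamma*m)(0),& m&=(1+\theta)\chi_E-\theta\chi_{E^-}-\chi_B,\\
\phi_2&=\eps^{-2}V\big(\psi(x+\eps\,\cdot)-\psi(x)\big),& \psi&=\beta w-V^{-1}\!\int H(\cdot,z)\big((1+\theta)\chi_D-\theta\chi_{D^-}\big)(z)\,dz.
\end{align*}
Since $|m|\le3$ and $\|m\|_{L^1}\le3\eta$, we have $|\nabla\phi_1|\le C\eta^{1/d}$. If $d\ge3$, then also $|\phi_1|\le C\eta^{2/d}$. If $d=2$, then $|\phi_1(y)|\le C\sqrt\eta\log(2+|y|)$, because
\[
\big|\log|z|-\log|z-y|\big|\le2\log(1+|y|)+|z|^{-1}+|z-y|^{-1}.
\]
By the maximum principle, $H$ is bounded below, and is bounded when one argument lies near $\cK$. Hence $\phi_2\le C\eps^{d-2}$ everywhere, and $|\nabla\phi_2|\le Cs$ for $|y|\le c/\eps$. It follows that, as $\eta+\eps\to0$,
\begin{equation}\label{e:loc}
\hat g\to U\ \text{ in }C^1_{\rm loc},\qquad \sup_{|y|\ge2}\hat g\le U|_{2\Sp}+o(1).
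\end{equation}

The map $\zeta\mapsto\zeta+d\,\Pi[U\circ Y_\zeta]$ vanishes at $0$ and has Lipschitz constant $O(t)$ on the ball of radius $t$. So $\zeta\mapsto\zeta+d\,\Pi[\hat g\circ Y_\zeta]$ is a contraction of a fixed small ball, and its fixed point $\zeta^+$ tends to $0$. The function $\hat g$ equals a constant $c$ on the boundary of $v^++E_{h^+}$. By \eqref{e:loc}, it is larger than $c$ on $\frac12B$, smaller than $c$ outside $2B$, and strictly decreasing along rays from $v^+$ in between. Thus $\{\hat g>c\}=v^++E_{h^+}$, which has the required volume.
\end{proof}

Now take $D=D(x,h)$ and $D^-=D(x-\eps v,h^-)$. Write $\xi=(v,h,h^-)$ and $|\xi|=|v|+\|h\|+\|h^-\|$. Define $\cR$ by
\begin{equation}\label{e:step}
(v^+,h^+)=\big(\theta v+s\nabla W(x),\ A((1+\theta)h-\theta h^-)\big)+\cR(x,\xi).
\end{equation}
An orthogonal matrix $P$ acts on shapes by $Ph=h\circ P^{-1}$.

\begin{lem}[Quadratic drag]\label{l:step}
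For small $t$, for $|\xi|,|\xi'|\le t$ and for $x,x'\in\cK$, the following hold uniformly in $\theta\in[0,2]$.
\begin{enumerate}
\item[(a)] $|\cR(x,\xi)-\cR(x',\xi')|\le C\sqrt{t+\eps}\,\big(|\xi-\xi'|+s|x-x'|\big)$.
\item[(b)] $\cR(x,\xi)=\big(-\frac{\theta(1+\theta)}2\gamma|v|v,\ O(|v|^2)\big)+O\big(\sqrt{t+\eps}\,(|v|^2+\|h\|+\|h^-\|+s)\big)$.
\item[(c)] $|\cR(x,P\xi)-P\cR(x,\xi)|\le Cs$ for every orthogonal $P$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_h=\Gamma*\chi_{E_h}$. For $Y=Y_{(z,a)}(\sigma)$, define $\cQ$ by
\[
d\,(N_h(Y)-U|_\Sp)=-z\cdot\sigma-a+Ah+\cQ(z,a,h).
\]
Then $\cQ(0)=0$. We claim that $\cQ$ has Lipschitz constant $C\sqrt t$ on the ball of radius $t$. In the variables $(z,a)$, this follows from $U\in C^{1,1}$ and from
\[
|\nabla(N_h-U)(Y)|\le C\int_{||y|-1|\le Ct}|Y-y|^{1-d}dy\le Ct\log(1/t).
\]
For the variable $h$, put $r_\lambda=r(\lambda h+(1-\lambda)h')$. Polar coordinates give
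\[
N_h(Y)-N_{h'}(Y)=\int_0^1\!\!\int_\Sp\Gamma\big(Y-r_\lambda(\sigma')\sigma'\big)\,(h-h')(\sigma')\,d\sigma'd\lambda .
\]
Where $|\sigma-\sigma'|\ge C't$, with $C'$ large, this kernel differs from $\Gamma(\sigma-\sigma')$ by at most $Ct|\sigma-\sigma'|^{1-d}$. On the remaining cap, both kernels have $L^1$ norm $O(t\log(1/t))$, since $|Y-r_\lambda\sigma'|\ge c\,|Y/|Y|-\sigma'|$. So the two kernels differ by $O(t\log(1/t))$ in $L^1(d\sigma')$, which proves the claim.

Next, let $Y=Y_{\zeta^+}(\sigma)$. Since $H$ is symmetric, Taylor's formula gives
\[
d\,\phi_2(Y)=s\,Y\cdot\int_0^1\nabla\psi(x+\lambda\eps Y)\,d\lambda=s\,Y\cdot(\nabla W(x)+\eps b),
\]
where $b$ is bounded and Lipschitz in $(x,\xi,\zeta^+)$, uniformly in $\eps$. Put $\mathcal P=d\,\phi_2(Y)-s\nabla W(x)\cdot\sigma$. Both $\mathcal P$ and its Lipschitz constant in $x$ are $O(s(|\zeta^+|+\eps))$. Its Lipschitz constant in $(\xi,\zeta^+)$ is $O(s)$. Equation \eqref{e:level} is exactly \eqref{e:step} with
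\begin{equation}\label{e:R}
\cR=\Pi\big[(1+\theta)\cQ(v^+,h^+,h)-\theta\cQ(v^++v,h^+,h^-)+\mathcal P\big].
\end{equation}
By Lemma \ref{l:capture}, $\zeta^+$ is small, so the right side has a small Lipschitz constant in $\zeta^+$. Absorbing this dependence gives $|\zeta^+|\le C(t+s)$. In the same way, the solutions for $(x,\xi)$ and $(x',\xi')$ differ by at most $C(|\xi-\xi'|+s|x-x'|)$. Inserting these bounds in \eqref{e:R} proves (a). Every term of the equation commutes with $P$, except for $d\,\phi_2(Y)=O(s)$. The same absorption therefore proves (c).

By (a), it suffices to prove (b) for $h=h^-=0$. Since $\|\cQ(z,a,0)\|\le C(|z|+\|a\|)^2$, we have $\zeta^+=(\theta v,0)+O(|v|^2+s)$. Within the stated error, we may thus replace $\zeta^+$ by $(\theta v,0)$ in \eqref{e:R} and drop $\mathcal P$. By \eqref{e:U},
\[
(1+\theta)\cQ(\theta v,0,0)-\theta\cQ((1+\theta)v,0,0)=\text{const}-\frac{\theta(1+\theta)}2\,d\,(v\cdot\sigma)_+^2+O(|v|^3).
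\]
The mean of $(\sigma_1)_+^3$ over $\Sp$ is $\gamma/d^2$. Hence the degree-one component of $d\,(v\cdot\sigma)_+^2$ is $\gamma|v|\,v\cdot\sigma$.
\end{proof}

\subsection{Relaxation of the shape}
\begin{lem}\label{l:shape}
There are $\alpha_1,\eta_1>0$ and $\rho\in(0,1)$ with the following property. If $\theta_k\in[0,1+\alpha_1]$, $b_k\ge0$, and $a_k\in\mathcal X$ satisfy
\[
\|a_{k+1}-A((1+\theta_k)a_k-\theta_ka_{k-1})\|\le\eta_1(\|a_k\|+\|a_{k-1}\|)+b_k,
\]
then $\|a_k\|+\|a_{k-1}\|\le C\rho^k(\|a_0\|+\|a_{-1}\|)+C\sum_{j<k}\rho^{k-j}b_j$.
\end{lem}

\begin{proof}
First let the right side be zero. The component of $a_k$ along an eigenfunction with eigenvalue $\mu$, again written $a_k$, satisfies the identity
\[
\mu(a_{k+1}-a_k)^2+(1-\mu)a_{k+1}^2=\mu\big[\theta_k^2\,\mu(a_k-a_{k-1})^2+(1-\mu)a_k^2\big].
\]
If $(1+\alpha_1)^2d<d+2$, this gives exponential decay in $L^2(\Sp)$, uniformly in the weights. The kernel of $A$ is weakly singular, so some power $A^m$ is bounded from $L^2(\Sp)$ to $C(\Sp)$. Iterating the recursion shows that $a_{k+2m}=A^m\tilde a$ with $\|\tilde a\|_{L^2}\le C(\|a_k\|_{L^2}+\|a_{k-1}\|_{L^2})$. So the decay also holds in $\mathcal X$. The general case follows by variation of constants and the discrete Gronwall inequality.
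\end{proof}

For $\xi=(0,h,h)$, the step does not depend on $\theta$. Since $I-A$ is invertible on $\mathcal X$, Lemma \ref{l:step} and the contraction principle give exactly one $h=h_x$ in a fixed small ball for which $h^+=h$. Let $F(x)$ be the corresponding $v^+$. Parts (a) and (b) give
\begin{equation}\label{e:F}
\|h_x/s\|_{C^{0,1}(\cK)}+\|F/s-\nabla W\|_{C^{0,1}(\cK)}\le C\sqrt\eps .
\end{equation}
By the uniqueness in Lemma \ref{l:capture}, a droplet $D(x,h)$ is stationary if and only if $h=h_x$ and $F(x)=0$.

For iterates $D_k=D(x_k,h_k)$ with centers in $\cK$, we write from now on
\[
v_k=(x_k-x_{k-1})/\eps,\qquad a_k=h_k-h_{x_k},\qquad t_k=|v_k|+\|a_k\|+\|a_{k-1}\|.
\]
Lemma \ref{l:step}(a) with $\xi'=(0,h_{x_k},h_{x_k})$, together with \eqref{e:F}, gives
\begin{equation}\label{e:lin}
\begin{aligned}
v_{k+1}&=\theta_kv_k+F(x_k)+O\big(t_k\sqrt{t_k+\eps}\big),\\
a_{k+1}&=A((1+\theta_k)a_k-\theta_ka_{k-1})+O\big(t_k\sqrt{t_k+\eps}+\eps|F(x_k)|\big).
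\end{aligned}
\end{equation}
When $\theta_k=0$, the set $D_{k-1}$ plays no role, and \eqref{e:lin} holds with $t_k=\|a_k\|$.

\subsection{Initial data and a bound on the speed}
We call $D_0$ \emph{prepared} if $D_0=D(x_0,h_0)$ with $x_0\to\bar x$ and $\|h_0\|=o(s)$ as $\eps\to0$. The ball $B_\eps(\bar x)$ is an example. The next lemma shows that every concentrated set becomes prepared at negligible cost. We use Fraenkel's theorem \cite{Fr} (see also \cite{Re}): if $E\subset\mathbb R^d$ is bounded and open, and $\Gamma*\chi_E$ is constant on $\partial E$, then $E$ is a ball.

\begin{lem}\label{l:warm}
Fix $R\ge1$. Starting from any subset of $B_{R\eps}(\bar x)$ of volume $V$, $\lceil\log^2\eps\rceil$ steps of RM produce a prepared set.
\end{lem}

\begin{proof}
It suffices to prove this along a subsequence of any given sequence $\eps\to0$. Write the iterates as $\bar x+\eps E_k$. If $E_k\subset R'B$, then $\Gamma*\chi_{E_k}$ is at least $\omega_d\Gamma(R'+1)$ on $B$, and at most $\omega_d\Gamma(|y|-R')$ for $|y|>R'$. With the bounds on $\phi_2$ from Lemma \ref{l:capture}, this shows inductively that each $E_k$ is bounded uniformly in $\eps$. Along a subsequence, each $\chi_{E_k}$ converges weak-$*$ to a compactly supported density $0\le m_k\le1$ of mass $\omega_d$. Among such densities, $m_{k+1}$ maximizes $\int m\,(\Gamma*m_k)$. So $m_{k+1}$ equals $1$ where $\Gamma*m_k$ is above some level, and $0$ where it is below.

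Let $|e|=1$ and $t>R$, and let $y'$ be the reflection of $y$ in the plane $\{y\cdot e=t\}$. We claim that $m_k(y)\le m_k(y')$ for a.e.\ $y$ with $y\cdot e>t$. This is clear for $k=0$. Suppose it holds for $k$ and all $t>R$. Then the barycenter of $m_k$ lies in $\{y\cdot e\le R\}$, so $m_k$ is not symmetric in the plane. Hence $\Gamma*m_k(y)<\Gamma*m_k(y')$ for $y\cdot e>t$, which gives the claim for $k+1$. Using bisecting planes, we also obtain $\Gamma*m_k(y)<\Gamma*m_k(z)$ whenever $|y|>2R+2$ and $|z|<2$. So every $m_k$ vanishes outside $(2R+2)B$.

The energies $\frac12\int m_k(\Gamma*m_k)$ are bounded, and their increments are at least $\int(m_{k+1}-m_k)(\Gamma*m_k)\ge0$. These integrals therefore tend to zero. Consequently, a weak-$*$ limit point $m_\infty$ maximizes $\int m\,(\Gamma*m_\infty)$. Moreover, $m_\infty=-\Delta(\Gamma*m_\infty)$ vanishes a.e.\ on every level set of $\Gamma*m_\infty$. Thus $m_\infty$ is the indicator of a set $\{\Gamma*m_\infty>c\}$, which is a unit ball by Fraenkel's theorem.

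So, for a suitable fixed $k$ and all small $\eps$, the set $E_k$ is as close in measure to a unit ball as we wish. By Lemma \ref{l:capture}, the next iterate is a droplet with small shape. After $j$ further steps, \eqref{e:lin} and Lemma \ref{l:shape} give $\|a_j\|\le C\rho^j+C\eps s$, and the center has moved by $O(j\eps)$. Now use \eqref{e:F}.
\end{proof}

\begin{lem}\label{l:speed}
There are $M,\alpha_0>0$ with the following property. Let $0\le\alpha\le\alpha_0$ and $\theta_k\in[0,1+\alpha]$, and let $D_0$ be a droplet with $\|a_0\|\le s+|F(x_0)|$. As long as the centers stay in $\cK$, the iterates are droplets, $|v_k|\le M(\alpha+\sqrt s)$, and
\begin{equation}\label{e:h}
\|h_k\|+\|h_{k-1}\|\le C\|h_0\|+C\sum_{j<k}\rho^{k-j}|v_j|^2+Cs(\alpha+\sqrt\eps)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Put $\nu=M(\alpha+\sqrt s)$, and suppose that $|v_j|,\|h_j\|\le\nu$ for $j\le k$. Lemmas \ref{l:step}(b) and \ref{l:shape} give $\|h_j\|\le C\nu^2\le\nu$ for $j\le k+1$, with $C$ independent of $M\ge1$. For small $|v|$, the quantity $\theta|v|-\frac{\theta(1+\theta)}2\gamma|v|^2$ increases with $\theta$ and with $|v|$. Hence
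\[
|v_{k+1}|\le\nu+\alpha\nu-\gamma\nu^2+Cs+C\sqrt{\nu+\eps}\,\nu^2 .
\]
Here $\alpha\nu\le\nu^2/M$ and $s\le\nu^2/M^2$. So $|v_{k+1}|\le\nu$ if we first take $M$ large, and then $\alpha_0$ and $\eps$ small. With $M$ fixed, the same two lemmas give \eqref{e:h}.
\end{proof}

\section{Iteration complexity}\label{s:comp}
Let $X:[0,\ell^*)\to\Omega$ be the maximal steepest ascent curve of $W$ from $\bar x$, so that $X'=\nabla W(X)/|\nabla W(X)|$. For $0<\ell<\ell^*$, let $\mathcal T_\ell$ be a compact neighborhood of $X([0,\ell])$ on which $\nabla W\ne0$ and $W\ge W(\bar x)-\frac12$.

\subsection{Weights at most one}
\begin{thm}[Exact complexity of RM, ARM and RARM]\label{t:one}
Assume \eqref{e:regime}, let $D_0$ be prepared, and fix $0<\ell<\ell^*$. Let $N$ be the first $k$ with $J(D_k)\ge J(B_\eps(X(\ell)))$. The weights may depend on $\eps$ and on the iterates in any way.
\begin{enumerate}
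\item[(i)] If $0\le\theta_k\le\theta$ for a fixed $\theta<1$, then
\[
N\ge(1+o(1))\,\frac{1-\theta}{dV}\int_0^\ell\frac{dt}{|\nabla W(X(t))|},
\]
with equality if $\theta_k\equiv\theta$.
\item[(ii)] If $0\le\theta_k\le1$, then
\[
N\ge(1+o(1))\,\sqrt{\frac{\gamma}{dV\eps}}\int_0^\ell\frac{dt}{|\nabla W(X(t))|^{1/2}},
\]
with equality if $1-\theta_k=O(1/k+\sqrt\delta)$. In that case $x_k-Z(k\sqrt{dV\eps/\gamma})\to0$ uniformly for $k\le N$, where $|\dot Z|\dot Z=\nabla W(Z)$ and $Z(0)=\bar x$.
\item[(iii)] For small $\eps$, RARM does not restart before iteration $N$. So it also attains equality in (ii).
\end{enumerate}
\end{thm}

\begin{proof}
We argue as long as $x_k\in\mathcal T_\ell$; all errors are uniform in $k$. Put $q_k=\nabla W(x_k)$. Lemma \ref{l:speed} with $\alpha=0$ gives $|v_k|\le M\sqrt s$ and $\|h_k\|\le Cs$. By Lemma \ref{l:step}(b),
\begin{equation}\label{e:v}
v_{k+1}=\lambda_kv_k+s(q_k+o(1)),\qquad \lambda_k=\theta_k-\tfrac{\theta_k(1+\theta_k)}2\gamma|v_k|\in[0,1-\gamma|v_k|].
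\end{equation}
Define $m_0=0$ and $m_{k+1}=\lambda_km_k+s$. We claim that
\begin{equation}\label{e:dir}
v_{k+1}=m_{k+1}(q_k+o(1)).
\end{equation}
Indeed,
\[
v_{k+1}-m_{k+1}q_k=\lambda_k(v_k-m_kq_{k-1})+\lambda_km_k(q_{k-1}-q_k)+o(s).
\]
If $|v_k-m_kq_{k-1}|\le\eta m_k$ with $\eta$ small, then $m_k\le C|v_k|$, and the middle term is $O(\eps|v_k|^2)=o(s)$. For a suitable $\eta=o(1)$, the right side then has norm at most $\eta\lambda_km_k+\eta s=\eta m_{k+1}$. This proves \eqref{e:dir} by induction.

Thus the centers form an Euler polygon for the field $\nabla W/|\nabla W|$, with steps and relative errors tending to zero. So $x_k=X(\ell_k)+o(1)$, where $\ell_k=\eps\sum_{j\le k}|v_j|$. Next, expand the quadratic functional $J$ around $B_\eps(x)$. The difference $f_{D(x,h)}-f_{B_\eps(x)}$ has mean zero and $L^1$ norm $O(\|h\|)$. On its support, $u_{B_\eps(x)}$ varies by $O(\eps^{2-d}\|h\|+\eps)$, and its own potential is $O(\eps^{2-d}\|h\|)$. Hence
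\begin{equation}\label{e:J}
J(D_k)=C_\eps+W(x_k)+O\big(\eps\|h_k\|(1+\|h_k\|/s)\big).
\end{equation}
Since $W\circ X$ is strictly increasing and $m_{k+1}\ge s$, it follows that $N<\infty$ and $\ell_N\to\ell$. It remains to find the speed.

(i) We have $m_k\le s/(1-\theta)$. If $\theta_k\equiv\theta$, then $m_k=s(1-\theta^k+o(1))/(1-\theta)$. Both statements follow from \eqref{e:dir} and $\eps s=dV$.

(ii) The two vectors on the right of \eqref{e:v} make an angle $o(1)$, so $|v_{k+1}|=\lambda_k|v_k|+s(|q_k|+o(1))$. Put $\kappa_k=\sqrt{\gamma s|q_k|}$ and $b_k=\gamma|v_k|/\kappa_k$. The $b_k$ are bounded, and $\kappa_{k+1}/\kappa_k=1+O(\eps\sqrt s)$. Since $\lambda_k\le1-\kappa_kb_k$,
\[
b_{k+1}-1\le\big(1-\kappa_k(1+b_k)\big)(b_k-1)+o(\kappa_k).
\]
Therefore $b_k\le1+o(1)$, that is,
\[
\eps|v_k|\le(1+o(1))\sqrt{dV\eps|q_k|/\gamma}.
\]
This is the lower bound. If $1-\theta_k=O(1/k+\sqrt\delta)$, then $1-\theta_k=o(\sqrt s)$ for $k\ge\delta^{-1/2}$, and the recursion for $b_k$ holds with equality. As $\delta^{-1/2}\sqrt s\to\infty$, we get $b_k=1+o(1)$ for $k\ge2\delta^{-1/2}$. The earlier steps number $o(N)$. This gives equality, and with \eqref{e:dir} it gives the limit motion.

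(iii) Use Nesterov's weights. By \eqref{e:dir}, $W(x_{k+1})-W(x_k)\ge c\eps m_{k+1}$, while the error in \eqref{e:J} is $O(\eps s)$. So $J$ increases if $m_{k+1}\ge C_1s$, for a suitable $C_1$. Since $\lambda_k=\theta_k-o(1)$ and $\theta_k\to1$, this holds for all $k\ge k_1$, with $k_1$ independent of $\eps$. For $k\le k_1$ we have $v_k=O(s)$, so $\|h_k\|=o(s)$ by \eqref{e:h}. The error in \eqref{e:J} is then $o(\eps s)$, and $J$ again increases.
\end{proof}

\subsection{A periodic schedule with weights larger than one}
A weight $1+\alpha$ balances the drag at a speed of order $\alpha$ radii per step, however weak the force is. Such a droplet does not stop by itself, so we brake it periodically with RM steps. For $\alpha,\tau>0$, let
\begin{equation}\label{e:sched}
n=\left\lfloor\frac{\log(\tau/\delta)}{\log(1+\alpha)}\right\rfloor,\qquad
\theta_k=\begin{cases}1+\alpha&\text{if }k\bmod2n\in\{1,\dots,n-1\},\\0&\text{otherwise.}\end{cases}
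\end{equation}
Each iteration still costs one Poisson solve and one thresholding.

\begin{thm}[Optimal complexity with weights larger than one]\label{t:fast}
Assume \eqref{e:regime} and let $D_0$ be prepared. Suppose that $X$ ends at a critical point $x^*$ of $W$ with negative definite Hessian. For every small $\alpha>0$ there is $\tau_0>0$ such that the following hold for fixed $\tau\in(0,\tau_0]$ and all small $\delta$, with $C,c>0$ independent of $\delta$.
\begin{enumerate}
\item[(i)] With the weights \eqref{e:sched}, the iterates converge to a stationary droplet $D^*$ centered at $x^*+o(1)$. For every $\mathrm{tol}\in(0,1)$,
\[
|D_k\triangle D^*|\le\mathrm{tol}\cdot V\quad\text{for all}\quad k\ge C\Big(\delta^{-1/d}+\log\frac1\delta\,\log\frac1{\mathrm{tol}}\Big).
\]
\item[(ii)] With any weights in $[0,1+\alpha]$, we have $D_k\cap D^*=\emptyset$ for $k\le c\,\delta^{-1/d}$.
\item[(iii)] If $x^*$ is the only global maximum point of $W$, then $D^*$ is the unique solution of \eqref{e:P}.
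\end{enumerate}
\end{thm}

\begin{rem}
If $W$ is a Morse function, the hypothesis on $X$ holds for almost every $\bar x$, by the stable manifold theorem. If $\Omega$ is a ball, then $W$ is radial with negative definite Hessian, and all three parts apply to every $\bar x$ other than the center.
\end{rem}

We first analyze one period. Below, $C$ is independent of $\alpha$ and $\tau$. The constants $C_\alpha$, and those implicit in $\asymp$, may depend on $\alpha$ but not on $\tau$.

\begin{lem}\label{l:cycle}
Let $\alpha$, then $\tau$, then $\eps$ be small. Suppose a period starts from a droplet with $W(x_0)\ge W(\bar x)-\frac12$, $F_0:=F(x_0)\ne0$ and $\|a_0\|\le|F_0|$. Put $\Lambda=\sum_{k=1}^n|v_k|$. Then, uniformly in the droplet,
\[
\Lambda\asymp\log\big(1+\tau|F_0|/\delta\big),\qquad
\left|\frac{x_{2n}-x_0}\eps-\Lambda\frac{F_0}{|F_0|}\right|\le o(\Lambda)+\frac{\min(\Lambda,1)}4 .
\]
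Moreover, $F(x_{2n})\neq0$, $\|a_{2n}\|\le|F(x_{2n})|$, and $|x_k-x_0|/\eps+\|a_k\|\le C\Lambda$ for $k\le2n$.
\end{lem}

\begin{proof}
Since $\theta_0=0$, we may set $D_{-1}=D_0$. Lemma \ref{l:speed} gives $|v_k|\le2M\alpha\le1$, so the centers move by $O(\eps n)$ and stay in $\cK$. We will show that, for $1\le k\le n$,
\begin{equation}\label{e:goal}
|v_k|\asymp\min\{(1+\alpha)^k|F_0|,1\},\qquad \frac{v_k}{|v_k|}=\frac{F_0}{|F_0|}+o(1),\qquad\|a_k\|\le C|v_k|.
\end{equation}
Let $k_1$ be the first $k\le n$ with $|v_k|\ge\sqrt s$, or $k_1=n$ if there is none.

\emph{Step 1: linear growth.} For $j<k_1$, \eqref{e:h} gives $t_j\le C\sqrt s$. So the factor $\sqrt{t_j+\eps}$ in \eqref{e:lin} is $O(\eta)$, where $\eta=\eps^{1/4}$. Let $\bar v_j=\alpha^{-1}((1+\alpha)^j-1)F_0$, and suppose that $|v_j|\le2|\bar v_j|$ for $j\le k<k_1$. By \eqref{e:F}, $|F(x_j)-F_0|\le\eta|\bar v_j|$. By Lemma \ref{l:shape}, $\|a_j\|\le C(|F_0|+|\bar v_j|)$ for $j\le k+1$. Hence
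\[
v_{j+1}=(1+\alpha)v_j+F_0+O(\eta|\bar v_{j+1}|),\qquad j\le k.
\]
Since $(1+\alpha)^{k-j}|\bar v_{j+1}|\le|\bar v_{k+1}|$, we obtain $|v_{k+1}-\bar v_{k+1}|\le C\eta n|\bar v_{k+1}|$. As $\eta n\to0$, the induction closes, and \eqref{e:goal} holds for $k\le k_1$.

\emph{Step 2: saturation of the speed.} Let $k_1\le k<n$. Suppose that $|v_k|\ge\sqrt s$, and that $|v_{j+1}-v_j|\le(2+4\gamma M)\alpha|v_j|$ for $k_1\le j<k$. For small $\alpha$, this implies
\begin{equation}\label{e:slow}
|v_j|\le\rho^{-(k-j)/4}|v_k|\qquad\text{for all }j\le k.
\end{equation}
So \eqref{e:h} gives $\|h_k\|+\|h_{k-1}\|\le C|v_k|^2$, and in particular $\|a_k\|\le C|v_k|$. By Lemma \ref{l:step}(b),
\[
v_{k+1}=(1+\alpha-\gamma|v_k|)v_k+O(\sqrt\alpha\,|v_k|^2+s).
\]
Thus $|v_{k+1}-v_k|\le(2+4\gamma M)\alpha|v_k|$, and
\[
|v_{k+1}|=|v_k|\big(1+\alpha-\gamma_k|v_k|+O(\sqrt s)\big),\qquad\gamma/2\le\gamma_k\le2\gamma .
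\]
In particular $|v_{k+1}|\ge\min\{|v_k|,\alpha/(8\gamma)\}\ge\sqrt s$, so the induction continues up to $n$. Taking reciprocals gives
\[
\frac1{|v_{k+1}|}=\frac{1+O(\sqrt s)}{1+\alpha}\Big(\frac1{|v_k|}+\gamma_k'\Big),\qquad \gamma/4\le\gamma_k'\le4\gamma .
\]
Since $n\sqrt s\to0$, solving this linear recursion proves the first part of \eqref{e:goal}.

\emph{Step 3: the direction.} The errors in Step 2 can be much larger than $F_0$. We use symmetry to show that they are almost parallel to $v_k$. Let $\varphi_k$ be the angle between $v_k$ and $v_{k+1}$, which is acute by Step 2. Let $\Phi_k=\max_{k_1\le j<k}\varphi_j$, with $\Phi_{k_1}=0$. Fix $k_1\le k<n$, and let $P$ be the orthogonal map that fixes $v_k$ and equals $-I$ on $v_k^\perp$. Put $\hat v_j=v_j-Pv_j$ and $\hat h_j=h_j-Ph_j$. By Lemma \ref{l:step}(a) and (c),
\[
(\hat v_{j+1},\hat h_{j+1})=\big(\theta_j\hat v_j,\ A((1+\theta_j)\hat h_j-\theta_j\hat h_{j-1})\big)+O\big(\sqrt\alpha\,(|\hat v_j|+\|\hat h_j\|+\|\hat h_{j-1}\|)+s\big).
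\]
We have $\|h_{k_1}\|+\|h_{k_1-1}\|\le Cs$, and $|\hat v_j|\le2(k-j)\Phi_k|v_j|$ for $k_1\le j\le k$. Lemma \ref{l:shape}, started at $k_1$, and \eqref{e:slow} give
\[
\|\hat h_k\|+\|\hat h_{k-1}\|\le Cs+C\Phi_k|v_k|.
\]
Since $\hat v_k=0$, it follows that
\[
2|v_{k+1}|\sin\varphi_k=|\hat v_{k+1}|\le Cs+C\sqrt\alpha\,\Phi_k|v_k|.
\]
For small $\alpha$ this gives $\varphi_k\le C\sqrt s+\frac12\Phi_k$, and hence $\varphi_k\le2C\sqrt s$ for all $k$. The total turning is $O(n\sqrt s)=o(1)$. This completes the proof of \eqref{e:goal}. Summing over $k$, and using $(1+\alpha)^n\asymp\tau/\delta$, gives the estimate for $\Lambda$ and
\[
\sum_{k=1}^nv_k=\Lambda\big(F_0/|F_0|+o(1)\big).
\]

\emph{Step 4: braking.} Let $n\le k\le2n$. As long as $\sum_{n<j\le k}|v_j|\le\Lambda$,
\[
|F(x_k)-F_0|\le Cs\eps\Lambda\le C_\alpha\tau|F_0|\le\tfrac12|F_0|.
\]
Then \eqref{e:lin} with zero weights and Lemma \ref{l:shape} give $\|a_k\|\le C\rho^{k-n}|v_n|+C\eps|F_0|$. The sum of the braking speeds, including the next one, is therefore at most $Cn|F_0|+C\sqrt\alpha\,|v_n|$. By \eqref{e:goal}, $n|F_0|=o(|v_n|)$. So this sum is at most $|v_n|/4\le\min(\Lambda,1)/4$, and the estimates hold up to $k=2n$. Finally, if $\rho(1+\alpha)<1$, then
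\[
\|a_{2n}\|\le C_\alpha(\rho(1+\alpha))^n|F_0|+C\eps|F_0|=o(|F_0|).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fast}]
(i) Let $S=-\nabla^2W(x^*)$ and $|y|_S^2=y\cdot Sy$. By \eqref{e:F}, the map $x\mapsto x+S^{-1}F(x)/s$ is a contraction of a small fixed ball around $x^*$. So $F$ has exactly one zero $x_\eps$ there, $x_\eps\to x^*$, and on this ball
\begin{equation}\label{e:near}
|F(x)/s+S(x-x_\eps)|\le\tfrac1{10}|S(x-x_\eps)|.
\end{equation}
The droplet $D^*=D(x_\eps,h_{x_\eps})$ is stationary.

A prepared set satisfies the hypotheses of Lemma \ref{l:cycle}, and the lemma can then be applied period after period. Let $z_j=x_{2nj}$, and choose $\ell$ with $X(\ell)$ close to $x^*$. While $z_j\in\mathcal T_\ell$, the force $|F(z_j)|$ is of order $s$. So $\Lambda$ is of order $\log(1/\eps)\asymp n$, and
\[
z_{j+1}-z_j=\eps\Lambda\big(\nabla W(z_j)/|\nabla W(z_j)|+o(1)\big).
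\]
This Euler polygon reaches $X(\ell)+o(1)$ in $O(1/(\eps n))$ periods.

From then on, put $y_j=z_j-x_\eps$. By \eqref{e:near} and Lemma \ref{l:cycle},
\[
y_{j+1}=y_j-\eps\Lambda\Big(\frac{Sy_j}{|Sy_j|}+e_j\Big),\qquad|e_j|\le\frac12,\qquad\Lambda\asymp\log(1+\tau|y_j|/\eps).
\]
Since $\eps\Lambda\le C_\alpha\tau|y_j|$, for small $\tau$ we get
\[
|y_{j+1}|_S^2\le|y_j|_S^2-\eps\Lambda|Sy_j|+C(\eps\Lambda)^2\le|y_j|_S^2-\tfrac12\eps\Lambda|Sy_j|.
\]
So the $z_j$ stay in the ball, and $r_j=|y_j|_S/\eps$ satisfies $r_{j+1}\le r_j-c\log(1+r_j)$ with $c=c(\alpha,\tau)>0$. Thus $r_j$ falls below $\eps^{-1/2}$ in $O(1/(\eps n))$ periods, falls below $1$ in $O(\eps^{-1/2})$ further periods, and then decays geometrically.

By \eqref{e:loc}, the perimeter of $D^*/\eps$ is bounded. During period $j$, we therefore have
\[
|D_k\triangle D^*|\le CV\big(|x_k-x_\eps|/\eps+\|h_k-h_{x_\eps}\|\big)\le C_\alpha Vr_j.
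\]
Each period has $2n=O(\log(1/\delta))$ iterations, and (i) follows.

(ii) By Lemma \ref{l:speed}, the center moves by at most $\eps$ per step, and $\bar x\ne x^*$.

(iii) Let $D$ solve \eqref{e:P}, and put $E=D/\eps$ and $d\mu=V^{-1}\chi_D\,dx$. Let $\Theta(t)$ be the measure of $\{(y,y')\in E\times E:|y-y'|\ge t\}$, minus the same quantity for $B$. By the Riesz rearrangement inequality \cite{LL}, $\Theta\ge0$. Also, $\Theta$ is nonincreasing for $t\ge2$. The layer cake formula turns $J(D)\ge J(B_\eps(x^*))$ into
\begin{equation}\label{e:deficit}
W(x^*)+\frac{\eps^{2-d}}{2\omega_d^2}\int_0^\infty\Theta(t)|\Gamma'(t)|\,dt\le\beta\int w\,d\mu-\frac12\iint H\,d\mu\,d\mu+o(1).
\end{equation}
The right side is bounded above, so $\Theta(\eps^{-1/2})\to0$. Hence every limit point of $\mu$ is a Dirac mass at some $z\in\overline\Omega$. The function $H$ is bounded below, and tends to $+\infty$ when both arguments approach one boundary point. So the upper limit of the right side is at most $W(z)$, with $W=-\infty$ on $\partial\Omega$. This forces $z=x^*$, and the integral on the left of \eqref{e:deficit} tends to zero.

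Thus $\Theta(t)\to0$ for each $t>2$. After translation, $\chi_E$ converges weak-$*$ along subsequences to a density of mass $\omega_d$, bounded by $1$, whose support has diameter at most $2$. By the equality case of the isodiametric inequality, this density is the indicator of a unit ball. Since $J$ is convex in $f_D$, the set $D$ is stationary. Lemma \ref{l:capture} now shows that $D=D(x,h)$ with $x\to x^*$ and $h\to0$. Stationarity gives $h=h_x$ and $F(x)=0$, so $D=D^*$.
\end{proof}

\section{Stationarity and cycling for arbitrary data}\label{s:half}
We no longer assume \eqref{e:regime}. Part (i) below uses a standard Lyapunov argument for inertial methods; compare \cite{BCL}. The new point is that its constant is sharp within the class of Poisson problems. Rotating cycles were used for the heavy-ball method in \cite{GTD}.

\begin{thm}[The threshold $1/2$]\label{t:half}
\leavevmode
\begin{enumerate}
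\item[(i)] Let $0\le\theta_k\le1/2$. For all $\Omega$, $f_\pm$, $V$ and $D_0$, we have $|D_{k+1}\triangle D_k|\to0$, and every weak-$*$ accumulation point of $\chi_{D_k}$ is the indicator of a stationary set.
\item[(ii)] Let $\theta_k\equiv\theta\in(1/2,1]$, or let $\theta_k=k/(k+3)$. There are a smooth bounded planar domain, constants $f_\pm$ and $V$, and a nonempty $L^1$-open family of initial sets for which $\inf_k|D_{k+1}\triangle D_k|>0$.
\end{enumerate}
\end{thm}

We use the following homogenization theorem \cite{CM,DM}. Write $K_\Omega$ for the inverse Dirichlet Laplacian, with solutions extended by zero. Let $O$ be a disk and $0\le q\in C_c^\infty(O)$. Then there are domains $\Omega_j$, each obtained by removing finitely many disjoint closed disks from $O$, such that $|O\setminus\Omega_j|\to0$ and $K_{\Omega_j}\phi\to(-\Delta+q)^{-1}\phi$ in $L^2(O)$ for every $\phi\in L^2(O)$.

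\begin{proof}
(i) Use the Dirichlet inner product, and let $e_k=u_k-u_{k-1}$. By \eqref{e:ARM}, $\langle g_k,e_{k+1}\rangle\ge0$. So the bounded sequence $\mathcal E_k=J(D_k)-\frac14\|e_k\|^2$ satisfies
\[
\mathcal E_{k+1}-\mathcal E_k\ge\tfrac14\|e_{k+1}\|^2+\tfrac14\|e_k\|^2-\theta_k\langle e_k,e_{k+1}\rangle\ge\tfrac18\|e_{k+1}-e_k\|^2 .
\]
Thus $e_{k+1}-e_k\to0$, and $me_k=u_{k+m}-u_k+o(1)$ for each fixed $m$. Since $u_k$ is bounded, $e_k\to0$. Passing to the limit in \eqref{e:ARM}, an accumulation point $\hat f$ of $f_{D_k}$ maximizes $\int fK_\Omega\hat f$ among the densities $f_-\le f\le f_+$ with the given mass. The level sets of $K_\Omega\hat f$ are null because $\hat f>0$. Hence $\hat f=f_{\hat D}$ with $\hat D$ stationary. Along the subsequence, both $\chi_{D_k}$ and $\chi_{D_{k+1}}$ converge weak-$*$ to the indicator $\chi_{\hat D}$, and therefore in $L^1$.

(ii) \emph{Step 1: a rotating half ring.} Let $O=4B\subset\mathbb R^2$. Choose a smooth radial function $0\le\phi\le1$ that vanishes on $2B$, lies in $(0,1)$ for $2<|x|\le3$, and equals $1$ near $\partial O$. Put $w_0=K_O\phi$, $q_0=(1-\phi)/w_0$ and $K_0=(-\Delta+q_0)^{-1}$. Then $w_0$ equals a constant $\bar w$ on $2B$, and is strictly radially decreasing outside.

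For $j\in\mathbb Z/2m\mathbb Z$, let $I_j=\{te^{ij\pi/m}:\frac12\le t\le1\}$, with the measure $t\,dt$. Let $p(t,\varphi)$ be the $K_0$-potential of $I_0$ in polar coordinates. It is continuous and even in $\varphi$. By reflection and the maximum principle, it is strictly decreasing for $\varphi\in[0,\pi]$. For $t\in[\frac12,1]$, put
\[
\kappa_j=\tfrac12\big(p(t,j\pi/m)-p(t,j\pi/m+\pi)\big).
\]
Then $\kappa_{j+m}=\kappa_{m-j}=-\kappa_j$, the $\kappa_j$ decrease for $0\le j\le m$, and $\kappa_1/\kappa_0\to1$ uniformly as $m\to\infty$.

Let $\mathcal I_k=I_{k-m+1}\cup\dots\cup I_k$. Its potential on $I_{k+j}$ is $\bar p(t)+P_j$, where $\bar p$ does not depend on $j$ or $k$, and $P_j=\kappa_j+\dots+\kappa_{j+m-1}$. We have $P_{j+1}=P_j-2\kappa_j$ and $P_1=P_m=-\kappa_0$. By convexity, $P_j\le-\kappa_0$ for $1\le j\le m$. Extrapolating the potentials of $\mathcal I_k$ and $\mathcal I_{k-1}$ gives $\bar p+Q_j$ on $I_{k+j}$, with $Q_j=P_j+2\theta_k\kappa_j$. Therefore
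\[
Q_{j+m}=-Q_j,\qquad Q_1=2\theta_k\kappa_1-\kappa_0,\qquad Q_j\le\max(P_{j-1},P_j)\le-\kappa_0\quad(2\le j\le m).
\]
If $\theta_k>1/2$ and $m$ is large, then $Q$ is positive exactly on $\mathcal I_{k+1}$.

To start the rotation we add two functions $b$ and $z$, both odd under $x\mapsto-x$ and zero on the segments where they are not specified. For a constant weight, $b=0$. For Nesterov's weights, $b=\frac34\kappa_0$ on $I_2\cup I_3\cup I_4$. In that case, for large $m$, the value $Q_1+b$ on $I_{k+1}$ is uniformly positive for $k\ge1$. Indeed, $\theta_k\ge\frac14$ and $b=\frac34\kappa_0$ for $k\le3$; $\theta_k\ge\frac47$ and $b=0$ for $4\le k\le m$; and $\theta_k\ge\frac9{10}$ for $k>m$. The other signs are unchanged, since $|b|<\kappa_0$.

The function $z$ equals $2\kappa_0$ on $I_1$, and is added to the potential at time $0$ only. It makes the value on $I_1$ equal to $\bar p+\kappa_0$ at steps $0$ and $1$. So, for every $k\ge0$, the extrapolated potential plus $b-\bar p$ is positive on $\mathcal I_{k+1}$ and negative on the other segments, with a uniform margin.

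\emph{Step 2: thickening.} Replace $I_j$ by the annular sector $S_j$ of small opening $\eta$ around it, and $\mathcal I_k$ by the corresponding union $\mathcal S_k$. As $\eta\to0$, $\eta^{-1}K_0\chi_{S_j}$ converges uniformly to the potential of $I_j$. Approximate $z$ uniformly on the segments by an odd $z'\in C_c^\infty(2B)$, and put $\psi=(-\Delta+q_0)z'$. Choose $Z^+\subset\{\psi>0\}$ outside the sectors, with $\chi_{Z^+}$ weak-$*$ close to $\eta\psi_+$ there, and let $Z^-=-Z^+$. Then $\eta^{-1}K_0(\chi_{Z^+}-\chi_{Z^-})$ is uniformly close to $z'$. Define
\[
\bar D_{-1}=\bar D_0=Z^+\cup\mathcal S_0,\qquad \bar D_k=Z^-\cup\mathcal S_k\quad(k\ge1).
\]
These finitely many sets have the same area $V$. Let $\Psi=\eta(b-\bar p)-K_0\chi_{Z^-}$ on the sectors, where $b$ is extended independently of the angle. Let $\Psi=C_1$ on $Z^-$ and $\Psi=-C_1$ elsewhere, with $C_1$ large. Put $\bar\chi_k=(1+\theta_k)\chi_{\bar D_k}-\theta_k\chi_{\bar D_{k-1}}$. By Step 1, there is $\mu>0$ such that, for all $k\ge0$,
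\begin{equation}\label{e:margin}
\Psi+K_0\bar\chi_k\ge2\mu\ \text{ on }\bar D_{k+1},\qquad \Psi+K_0\bar\chi_k\le-2\mu\ \text{ on }O\setminus\bar D_{k+1}.
\end{equation}

\emph{Step 3: the domain.} Fix $\eta_0<|S_0|/2$ so small that $K_O\chi_Z\le\mu/3$ whenever $|Z|\le\eta_0$. Choose $\Psi'\in C_c^\infty(3B)$ that equals $-C_1$ for $2\le|x|\le\frac52$, and is within $\mu/3$ of $\Psi$ on $2B$ outside a set of area $\eta_0/4$. Let $f_+=f_-+1$, and put
\[
w_1=w_0+\Psi'/f_-,\qquad q=(1+\Delta w_1)/w_1 .
\]
For large $f_-$, the function $q\in C_c^\infty(O)$ is nonnegative and uniformly close to $q_0$, and $(-\Delta+q)^{-1}1=w_1$. Moreover, $f_-(w_1-\bar w)$ equals $\Psi'$ on $2B$ and is at most $-C_1$ outside. Fix such an $f_-$, and let $\Omega=\Omega_j$ be given by the homogenization theorem, with $j$ large. By \eqref{e:margin}, the function $f_-(K_\Omega1-\bar w)+K_\Omega\bar\chi_k$ is larger than $\mu$ on $\bar D_{k+1}$ and smaller than $-\mu$ off it, except on a set of area at most $\eta_0/2$ that contains the holes.

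Suppose that $|D_i\triangle\bar D_i|\le\eta_0$ for $i=k-1,k$. Since the Green function of $\Omega$ is dominated by that of $O$, this function differs from $g_k-f_-\bar w$ by at most $\mu$. So $Z=\{g_k>f_-\bar w\}$ satisfies $|Z\triangle\bar D_{k+1}|\le\eta_0/2$. The sets $Z$ and $D_{k+1}$ are nested, and $|D_{k+1}|=|\bar D_{k+1}|$. Hence $|D_{k+1}\triangle\bar D_{k+1}|\le\eta_0$. By induction, this holds for all $k$ whenever $|D_0\triangle\bar D_0|<\eta_0$. Then $|D_{k+1}\triangle D_k|\ge2|S_0|-2\eta_0>|S_0|$.
\end{proof}

\section{Discussion and Future Directions}\label{s:disc}
The three exponents count the steps needed to move the droplet by its own radius. RM needs about $1/s$ steps, Nesterov's weights need about $1/\sqrt s$, and the periodic schedule needs $O(1)$ on average. Thus the momentum proposed in \cite{KMO2} does gain a square root, but only in the cost per radius. The number of radii to be covered remains of order $1/\eps$.

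Theorems \ref{t:one} and \ref{t:fast} concern the regime \eqref{e:regime}, concentrated initial sets and exact thresholding. We have not computed admissible values of $\alpha$ and $\tau$, or tested \eqref{e:sched} on a mesh, where pinning may interfere with the first small steps of a period. It would be useful to find the corresponding drag law for the eigenvalue problem of \cite{KMO2}. Theorem \ref{t:half}(ii) concerns ARM without restarts, and we leave open whether RARM can also cycle.

\begin{thebibliography}{99}
\bibitem{AF} N. D. Alikakos and G. Fusco, \emph{Slow dynamics for the Cahn--Hilliard equation in higher space dimensions: the motion of bubbles}, Arch. Ration. Mech. Anal., 141 (1998).
\bibitem{BCL} R. I. Bo\c t, E. R. Csetnek, and S. C. L\'aszl\'o, \emph{An inertial forward--backward algorithm for the minimization of the sum of two nonconvex functions}, EURO J. Comput. Optim., 4 (2016).
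\bibitem{CMP} A. Chambolle, I. Mazari-Fouquer, and Y. Privat, \emph{Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems}, Math. Ann., 392 (2025).
\bibitem{CGIKO} S. Chanillo, D. Grieser, M. Imai, K. Kurata, and I. Ohnishi, \emph{Symmetry breaking and other phenomena in the optimization of eigenvalues for composite membranes}, Comm. Math. Phys., 214 (2000).
\bibitem{CM} D. Cioranescu and F. Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997.
\bibitem{DM} G. Dal Maso and A. Malusa, \emph{Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains}, Proc. Roy. Soc. Edinburgh Sect. A, 125 (1995).
\bibitem{FM} L. Ferreri and I. Mazari-Fouquer, \emph{Convergence of the thresholding scheme for energy minimisation}, arXiv:2612.21713 (2026).
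\bibitem{Fr} L. E. Fraenkel, \emph{An Introduction to Maximum Principles and Symmetry in Elliptic Problems}, Cambridge University Press, 2000.
\bibitem{GK} C. W. Gear and I. G. Kevrekidis, \emph{Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum}, SIAM J. Sci. Comput., 24 (2003).
\bibitem{GSDTP} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa, \emph{Super-acceleration with cyclical step-sizes}, arXiv:2106.09687 (2021).
\bibitem{GTD} B. Goujaud, A. Taylor, and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, Math. Program. (2025).
\bibitem{KMO1} C.-Y. Kao, S. A. Mohammadi, and B. Osting, \emph{Linear convergence of a rearrangement method for the one-dimensional Poisson equation}, J. Sci. Comput., 86 (2021).
\bibitem{KMO2} C.-Y. Kao, S. A. Mohammadi, and B. Osting, \emph{An accelerated rearrangement method for two-phase composite optimization}, arXiv:2602.21352 (2026).
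\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.
\bibitem{Re} W. Reichel, \emph{Characterization of balls by Riesz-potentials}, Ann. Mat. Pura Appl., 188 (2009).
\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res., 17 (2016).
\bibitem{Tu} B. Turkington, \emph{On steady vortex flow in two dimensions, I}, Comm. Partial Differential Equations, 8 (1983).
\bibitem{WWJ} A. Wibisono, A. C. Wilson, and M. I. Jordan, \emph{A variational perspective on accelerated methods in optimization}, Proc. Natl. Acad. Sci. USA, 113 (2016).
\end{thebibliography}
\end{document}
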